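\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cstar}{c_*}
\newcommand{\Tan}{\mathcal T}
\newcommand{\Loss}{\mathcal E}

\begin{document}

\begin{frontmatter}

\title{Loss Sets for Sub-Gamma Envelopes: How Often Bernstein Falls Short of Chernoff for
Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
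Bernstein's bound, optimised over all valid sub-gamma pairs $(v,c)$, reproduces the Chernoff
bound at some levels and misses it at others. We ask how large the second set can be. Levels
are indexed by their Chernoff tilt, and the law is centered and infinitely divisible, with
finite variance $V$, a positive exponential moment and some positive jumps. An exact sum rule
shows that the tilts at which Bernstein's bound loses have total length at most $1/\cstar(V)$,
the reciprocal of the variance-exact pole, even when the tilt ranges over a half-line. This
bound is sharp, and the length can be infinite without infinite divisibility. We then
determine how thin the loss set must be at infinity. A sequence of uniformly separated open
intervals $J_n$ forms, after finitely many terms are deleted, the loss set of such a law if and
only if $\sum_n(3+2\sqrt2)^{2n}|J_n|^2<\infty$. When the positive jumps are bounded there is no
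loss at large levels. When there is no Gaussian part and all jumps are positive and within a
factor three of one another, there is no loss at any level.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ be centered, with variance $V$ and cumulant generating function $K(t)=\log\E e^{tX}$. A
pair $v>0$, $c\ge0$ is \emph{feasible} when
\begin{equation}\label{eq:sg}
  K(t)\le g_{v,c}(t):=\frac{vt^2}{2(1-ct)},\qquad 0\le t<1/c .
\end{equation}
Each feasible pair gives the Bernstein inequality $\PP\{X\ge\sqrt{2vx}+cx\}\le e^{-x}$
\cite[Section~2.4]{BLM2013}. For infinitely divisible laws, Chen and Wang \cite{CWfrontier}
studied the \emph{frontier} $\cstar(v)$, the least pole that is feasible together with $v$, and
the optimised deviation
\[
  y_*(x)=\inf_{v\ge V}\bigl\{\sqrt{2vx}+\cstar(v)x\bigr\}.
\]
This is never smaller than the Chernoff deviation $I^{-1}(x)$, where $I$ is the Legendre
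transform of $K$. To compare the two, put $\tau=\sup\{t:K(t)<\infty\}$ and attach to each tilt
$t\in(0,\tau)$ the level $x(t)=tK'(t)-K(t)$ at which it is the Chernoff optimiser. Our subject is
the \emph{loss set}
\begin{equation}\label{eq:loss}
  \Loss=\bigl\{t\in(0,\tau):\ y_*(x(t))>I^{-1}(x(t))\bigr\}.
\end{equation}

By \cite[Theorem~8.1]{CWfrontier}, a tilt avoids $\Loss$ exactly when some feasible envelope
touches $K$ there. This looks like a demanding requirement. Matching the value and slope of $K$
uses up both parameters, and the resulting envelope must then dominate $K$ on its whole domain.
For a centered exponential variable the requirement fails at every tilt.

How large can $\Loss$ be? We show that, for infinitely divisible laws with some positive jumps,
its Lebesgue measure $|\Loss|$ is always finite. When $\tau=\infty$, exact agreement with the
Chernoff bound is therefore the rule. The loss set may still be unbounded, and we find the
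precise rate at which separated pieces of it must shrink.

\subsection*{Method}

The function $f(t)=Vt^2/\{2K(t)\}$ turns feasible envelopes into straight lines below $f$, so
$\Loss$ is the set where $f$ exceeds its convex minorant. The canonical factorisation used in
\cite{Chen2026,CWdirectional,CWfrontier} says that $1/f$ is the moment generating function of a
variable $R$. Write $m(t)$ for the mean of $R$ under the tilt $t$. The two ends of a component
$(a,b)$ of $\Loss$, with $0<a<b<\tau$, share a tangent line, and this forces
\begin{equation}\label{eq:key}
  b-a=\frac1{m(a)}-\frac1{m(b)} .
\end{equation}
Since $m$ increases, these lengths have a finite sum.

Identity \eqref{eq:key} also forces the tilted standard deviation of $R$ to equal its mean
somewhere in $(a,b)$. A variable with values in $[A,D]\subset(0,\infty)$ can have this property
only if $D/A$ is at least
\[
  \rho=3+2\sqrt2,\qquad\text{the larger root of }\rho+\rho^{-1}=6 .
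\]
Far from the origin, each separated component therefore multiplies $m$ by about $\rho$ or more,
and a component of length $\ell$ costs a further relative increase of order $(m\ell)^2$. For the
converse we use jump sizes whose consecutive ratios are close to $\rho$, and tune the sizes and
intensities by a fixed point argument.

\subsection*{Results}

Call $X$ \emph{admissible} if it is centered and infinitely divisible, $V<\infty$, $\tau>0$, and
its L\'evy measure $\nu$ charges $(0,\infty)$. Negative jumps and a Gaussian part are allowed.
Put $z_+=\sup\operatorname{supp}\nu\in(0,\infty]$. All of the following concern admissible laws.

\begin{enumerate}
\item[(i)] \emph{Sum rule} (Theorem~\ref{thm:sum}). With $\Tan=(0,\tau)\setminus\Loss$,
\[
  |\Loss|+\int_{\Tan}\frac{m'(t)}{m(t)^2}\,dt=\frac1{\cstar(V)}-\frac1{z_+}.
\]
The integrand is positive, so $|\Loss|\le1/\cstar(V)$. The constant $1$ is optimal even for
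bounded jumps (Example~\ref{ex:skellam}).

\item[(ii)] \emph{Thinness at infinity} (Theorem~\ref{thm:thin}). If $t_n\in\Loss$ and
$\inf_n(t_{n+1}-t_n)>0$, then
\[
  \sum_n\rho^{2n}\,|\Loss\cap(t_n,\infty)|^2<\infty .
\]
If $z_+<\infty$, then $\Loss$ is bounded (Proposition~\ref{prop:bounded}).

\item[(iii)] \emph{Characterisation} (Theorem~\ref{thm:main}). Let $J_n=(a_n,b_n)$ with
$\inf_n(a_{n+1}-b_n)>0$. There are an index $N$ and a law with $\Loss=\bigcup_{n\ge N}J_n$ if and
only if
\[
  \sum_n\rho^{2n}|J_n|^2<\infty .
\]
The positions of the intervals play no further role. For instance, the intervals
$(n,n+\rho^{-n}n^{-\alpha})$ form a loss set from some index on exactly when $\alpha>1/2$.

\item[(iv)] \emph{Empty loss sets} (Proposition~\ref{prop:crit}). If
$3K''K^{(4)}\le4(K''')^2$ on $(0,\tau)$ and $K(t)\to\infty$ as $t\uparrow\tau$, then
$y_*=I^{-1}$ at every level. This covers all laws without Gaussian part whose jumps lie in an
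interval $[z,3z]$, $z>0$, and the ratio $3$ cannot be increased (Example~\ref{ex:three}).

\item[(v)] \emph{Rigidity} (Corollary~\ref{cor:rigid}). A frontier that is not constant on
$[V,\infty)$ belongs to only one admissible law.
\end{enumerate}

The closest earlier work is \cite{CWfrontier}, which introduced the tangency set $\Tan$. It is
determined there for three laws with constant frontier, and shown to avoid a neighbourhood of
the origin when the variance-exact maximisers do. No upper bound on the size of $\Loss$ is given.
Absence of loss is observed numerically for $\mathrm{Gamma}(4,1)$ jumps, and above a threshold
for a two-point jump law; Section~\ref{sec:examples} proves both observations. The single value
$\cstar(V)$ is the subject of \cite{Chen2026,CWdirectional}. Deviation inequalities written in
terms of the L\'evy measure are due to Houdr\'e \cite{Houdre2002}.

Integrating $m'/m^2$ to bound an exceptional set is the idea of Borel's growth lemma. It
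underlies Rosenbloom's probabilistic treatment of entire functions \cite{Rosenbloom1962}, and
exceptional sets of this kind are familiar from Wiman--Valiron theory \cite{Hayman1974}; see
also \cite{HK2010}. In our notation that argument controls the set where $f''<0$ and $m$ is
bounded away from zero. The loss set is larger and is defined by a global condition, which is why
\eqref{eq:key} is needed. The relation between the tilted coefficient of variation of a power
series and the gaps in its exponents is studied in \cite{CFFM}. Lemma~\ref{lem:var} below is a
tilted form of the Bhatia--Davis inequality \cite{BD2000}. We know of no antecedent for the
square-summability condition in (ii) and (iii).

\section{Setting}\label{sec:setting}

From now on $X$ is admissible, except in Example~\ref{ex:fail}, and $1/\infty=0$. Let $\sigma^2$
be the Gaussian variance and let $H(dz)=\sigma^2\delta_0(dz)+z^2\nu(dz)$ be the Kolmogorov
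measure, which has mass $V$ \cite{Sato1999}. For $0<t<\tau$,
\begin{equation}\label{eq:Kj}
  K^{(i)}(t)=\int z^{i-2}e^{tz}\,H(dz),\qquad i\ge2,
\end{equation}
and $K(0)=K'(0^+)=0$. Take independent variables $Z\sim H/V$ and $B\sim\mathrm{Beta}(1,2)$, and
set $R=BZ$. Taylor's formula with integral remainder gives the factorisation
\cite[Lemma~2.1]{CWfrontier}
\begin{equation}\label{eq:fact}
  K(t)=\frac{Vt^2}{2}M(t),\qquad M(t)=\E e^{tR}.
\end{equation}

Put $f=1/M$ on $[0,\infty)$. This function is positive and continuous on $[0,\tau)$, analytic on
$(0,\tau)$, and zero beyond $\tau$. Also $f(0)=1$, and $f(t)\to0$ as $t\to\infty$ because
$\PP(R>0)>0$. For $0<t<\tau$ let $\PP_t$ have density $e^{tR}/M(t)$, and write
\[
  m(t)=\frac{M'(t)}{M(t)}=\E_tR,\qquad
  \chi(t)=\frac{m'(t)}{m(t)^2}=\frac{\Var_tR}{(\E_tR)^2},
\]
the latter wherever $m(t)>0$. Then
\begin{equation}\label{eq:fder}
  f'=-mf,\qquad f''=(m^2-m')f .
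\end{equation}
The variable $R$ is nondegenerate and has essential supremum $z_+$. Hence $m'>0$, and
$z_+<\infty$ implies $\tau=\infty$. If $\tau=\infty$, then $t^{-1}\log M(t)\to z_+$, so
$m(t)\uparrow z_+$ by convexity.

We use the following facts from \cite[Theorem~3.3 and Propositions~3.4, 4.2, 4.9]{CWfrontier}.
The frontier is infinite for $v<V$. On $[V,\infty)$ it is finite, positive, nonincreasing and at
least $1/\tau$, and $(v,c)$ is feasible exactly when $c\ge\cstar(v)$. We also use
\cite[Theorem~8.1]{CWfrontier}, which identifies the complement of $\Loss$ in $(0,\tau)$ as
\begin{equation}\label{eq:T}
  \Tan=\bigl\{t>0:\ t<1/\cstar(v)\text{ and }K(t)=g_{v,\cstar(v)}(t)\text{ for some }v\ge V\bigr\}.
\end{equation}

Since $x'(t)=tK''(t)$, distinct tilts have distinct levels. If $\tau=\infty$, then
$K''(t)\to\infty$. If $\tau<\infty$ and $K(t)\to\infty$ as $t\uparrow\tau$, then
$K'(t)\to\infty$. In both cases $x(t)$ runs through all of $(0,\infty)$.

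\begin{definition}
A \emph{window} is a connected component of $\Loss$. A window with endpoints $a<b$ is
\emph{inner} if $a>0$ and $b<\tau$.
\end{definition}

\section{The convex minorant and the sum rule}\label{sec:sum}

Let $\hat f$ be the supremum of all affine functions that lie below $f$ on $[0,\infty)$.

\begin{lemma}[Contact set]\label{lem:contact}
\begin{enumerate}
\item[(i)] On $(0,\tau)$ the function $\hat f$ is positive, convex and $C^1$, with $\hat f'<0$.
It tends to $0$ at $\tau$. Moreover $\hat f(0)=1$ and $\hat f'(0^+)=-\cstar(V)$.
\item[(ii)] $\Tan=\{t\in(0,\tau):\hat f(t)=f(t)\}$. On $\Tan$ one has $\hat f'=f'$, $m>0$ and
$f''\ge0$.
\item[(iii)] Every window is a bounded open interval on which $\hat f$ is affine. An inner
window $(a,b)$ satisfies
\begin{equation}\label{eq:window}
  b-a=\frac1{m(a)}-\frac1{m(b)}=\int_a^b\chi(t)\,dt .
\end{equation}
\end{enumerate}
\end{lemma}

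\begin{proof}
By \eqref{eq:fact}, a pair $(v,c)$ is feasible if and only if the line
$L_{v,c}(s)=(V/v)(1-cs)$ lies below $f$ on $[0,\infty)$. Conversely, let $L\le f$ be affine and
positive somewhere on $[0,\infty)$. Its slope is negative because $f\to0$, and so $0<L(0)\le1$.
Thus $L=L_{v,c}$ for a feasible pair.

Clearly $\hat f$ is convex and $0\le\hat f\le f$. It therefore tends to $0$ at $\tau$. For
$t_1<\tau$ the line $(1-s/t_1)\min_{[0,t_1]}f$ lies below $f$, so $\hat f>0$ on $[0,\tau)$. By
convexity all its slopes on $(0,\tau)$ are negative. The line $1-cs$ lies below $\hat f$ exactly
when $c\ge\cstar(V)$, which gives the two values at the origin.

If $t\in\Tan$, then a line $L_{v,c}\le f$ meets $f$ at $t$, so $\hat f(t)=f(t)$. Suppose
conversely that $\hat f(t)=f(t)$ with $0<t<\tau$. A supporting line of $\hat f$ at $t$ is positive
there, so it equals $L_{v,c}$ for a feasible pair with $t<1/c$ and $K(t)=g_{v,c}(t)$. A smaller
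pole would violate \eqref{eq:sg} at $t$. Hence $c=\cstar(v)$ and $t\in\Tan$. The supporting line
touches the smooth function $f$ from below, so it is the tangent of $f$ at $t$ and $f''(t)\ge0$.
In particular it is unique, so $\hat f'(t)=f'(t)<0$ and $m(t)>0$. This proves (ii).

It follows that $\Loss$ is open. Let $t\in\Loss$, and consider the line through the graph of
$\hat f$ at $t\pm\varepsilon$. For small $\varepsilon$ it lies below $f$ on
$[t-\varepsilon,t+\varepsilon]$ by continuity, and below $\hat f$ elsewhere by convexity. It is
thus an affine minorant of $f$, and must agree with $\hat f$ on $[t-\varepsilon,t+\varepsilon]$.
So $\hat f$ is affine on each window. Being convex and differentiable throughout $(0,\tau)$, it
is $C^1$ there. No window is a half-line, since a positive affine function cannot tend to $0$ at
infinity.

Finally, by \eqref{eq:fder} the tangent of $f$ at $t\in\Tan$ vanishes at $t+1/m(t)$. The endpoints
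of an inner window lie in $\Tan$ and have the same tangent. This gives the first equality in
\eqref{eq:window}, and the second follows from $(1/m)'=-\chi$.
\end{proof}

\begin{theorem}[Sum rule]\label{thm:sum}
For every admissible law,
\begin{equation}\label{eq:sum}
  |\Loss|+\int_{\Tan}\chi(t)\,dt=\frac1{\cstar(V)}-\frac1{z_+}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
  |\Loss\cap(s,\tau)|\le\frac1{m(s)}\qquad\text{for every }s\in\Tan .
\end{equation}
\end{theorem}

\begin{proof}
Let $r=-\hat f/\hat f'$ on $(0,\tau)$. By Lemma~\ref{lem:contact}, $r$ is positive and
continuous, equals $1/m$ on $\Tan$, and has derivative $-1$ on $\Loss$. We claim that
\begin{equation}\label{eq:local}
  r(s)-r(t)=|\Loss\cap(s,t)|+\int_{\Tan\cap(s,t)}\chi,\qquad 0<s<t<\tau .
\end{equation}
This is immediate if $[s,t]\subset\Loss$. Otherwise let $s'$ and $t'$ be the first and last
points of $\Tan$ in $[s,t]$. On $(s,s')$ and $(t',t)$ we have $r'=-1$. On $[s',t']$ the function
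$m$ is positive, and $r(s')-r(t')=\int_{s'}^{t'}\chi$. The set $\Loss\cap(s',t')$ is a countable
union of inner windows, and by \eqref{eq:window} each contributes its length to this integral.
This proves \eqref{eq:local}.

It remains to find the limits of $r$. Lemma~\ref{lem:contact}(i) gives $r(0^+)=1/\cstar(V)$.
Suppose $\tau<\infty$. The tangent of $\hat f$ at $t$ is positive up to $t+r(t)$ and lies below
$f$, so $t+r(t)\le\tau$. Hence $r(\tau^-)=0=1/z_+$. Suppose $\tau=\infty$. Then $\Tan$ is
unbounded, since windows are bounded. The function $r$ is monotone by \eqref{eq:local}, and along
$\Tan$ it equals $1/m\to1/z_+$. Letting $t\uparrow\tau$ in \eqref{eq:local} gives
\eqref{eq:tail}, and letting $s\downarrow0$ as well gives \eqref{eq:sum}.
\end{proof}

If the third cumulant $\kappa_3$ exists and is positive, then $\cstar(V)\ge\kappa_3/(3V)$
\cite[Proposition~4.4]{CWfrontier}, and we obtain the explicit bound $|\Loss|\le3V/\kappa_3$.

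The contact description also shows how much of the law the frontier retains.

\begin{corollary}[Rigidity]\label{cor:rigid}
If two admissible laws have the same frontier on $(0,\infty)$, and it is not constant on
$[V,\infty)$, then the laws coincide.
\end{corollary}

\begin{proof}
The laws have the same variance and the same feasible pairs. By the first paragraph of the proof
of Lemma~\ref{lem:contact} they have the same $\hat f$, hence the same $\tau$. If $\hat f$ were
affine on $(0,\tau)$, then $\cstar(V)=1/\tau$ and the frontier would be constant. So the
continuous function $\hat f'$ takes uncountably many values. The windows of the two laws account
for only countably many of them. Uncountably many tilts therefore lie in both tangency sets, and
at these tilts the two cumulant generating functions agree. By analyticity they agree on
$(0,\tau)$. A bilateral Laplace transform on an open interval determines the law.
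\end{proof}

\section{A criterion that excludes windows}\label{sec:crit}

Define
\[
  \Delta=4(K''')^2-3K''K^{(4)},\qquad \psi=(K'')^{-1/3},\qquad\text{so that}\quad
  \psi''=\tfrac19(K'')^{-7/3}\Delta .
\]
By \eqref{eq:Kj}, $\Delta$ is read off directly from the L\'evy triplet. When $K$ is finite near
the origin, $f''(0)=\Delta(0)/(18V^2)$; the sign of $\Delta(0)$ is the local test of
\cite[Corollary~3.4]{CWdirectional}. Applying that test at every tilt gives a global conclusion.

\begin{proposition}[Tilted cumulant test]\label{prop:crit}
\begin{enumerate}
\item[(i)] If $\Delta\ge0$ on $(0,\tau)$, then $f''\ge0$ there, strictly if $\Delta>0$ on
$(0,\tau)$. If in addition $K(t)\to\infty$ as $t\uparrow\tau$, which is automatic for
$\tau=\infty$, then $\Loss=\emptyset$ and $y_*(x)=I^{-1}(x)$ for every $x>0$.
\item[(ii)] If $\Delta$ has at most one zero in $\{t\in(0,\tau):K'''(t)>0\}$, then there is no
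inner window.
\end{enumerate}
\end{proposition}

\begin{proof}
For an affine function $L$ with $L(0)>0$, put $g(s)=Vs^2/\{2L(s)\}$ where $L(s)>0$. Then
$g''=VL(0)^2/L^3$, so $(g'')^{-1/3}$ is a positive multiple of $L$.

(i) Fix $t\in(0,\tau)$ and let $L$ be the tangent of $f$ at $t$. Strict convexity of $K$ gives
\[
  L(0)=f(t)\{1+tm(t)\}=f(t)\Bigl\{\frac{tK'(t)}{K(t)}-1\Bigr\}>0,
\]
so $L>0$ on $[0,t]$. Both $K-g$ and its derivative vanish at $0$ and at $t$. By Rolle's theorem
$K''=g''$ at two points of $(0,t)$. The convex function $\psi$ meets the affine function
$(g'')^{-1/3}$ at those points, and so dominates it at $t$. Thus $K''(t)\le g''(t)$, strictly if
$\psi$ is strictly convex. Since $g-K=Vs^2(f-L)/(2Lf)$, we have
\[
  g''(t)-K''(t)=\frac{Vt^2f''(t)}{2f(t)^2},
\]
which proves the first claim. Under the additional hypothesis $f$ is continuous and convex on all
of $[0,\infty)$, so $\hat f=f$. Every level is then of the form $x(t)$, by
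Section~\ref{sec:setting}.

(ii) Let $L$ be the common tangent at the ends of an inner window $(a,b)$; its slope is negative.
Now $K-g$ and its derivative vanish at $0$, $a$ and $b$, so $\psi=(g'')^{-1/3}$ at four points of
$(0,b)$. Hence $\psi'$ takes the same negative value at three points. At these points $K'''>0$,
and the same holds between them because $K'''$ is nondecreasing. Rolle's theorem gives two zeros
of $\Delta$ in that range.
\end{proof}

We record a consequence for Section~\ref{sec:real}. Let $k(z)=\E e^{zB}$. Then
\begin{equation}\label{eq:poisson}
  \sup_{z\ge0}\frac{k(z)k''(z)}{k'(z)^2}<2 .
\end{equation}
Indeed, the centered Poisson law of intensity one has $M=k$ and $\Delta(t)=e^{2t}>0$. So
$(1/k)''>0$, and the ratio is below $2$ for every $z>0$. It equals $3/2$ at $z=0$. It tends to $1$
as $z\to\infty$, because the tilted law of $B$ concentrates at $1$.

\section{Thinness at infinity}\label{sec:thin}

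\begin{lemma}[Tilted variance bound]\label{lem:var}
Let $\tau=\infty$ and $0<\delta<t$. Then
\[
  m'(t)\le\Bigl(m(t+\delta)-m(t)+\frac2\delta\Bigr)\Bigl(m(t)-m(t-\delta)+\frac2\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\alpha=m(t-\delta)$ and $\beta=m(t+\delta)$. Since $m$ increases,
\[
  \E_te^{\delta R}=\exp\int_t^{t+\delta}m\le e^{\delta\beta},\qquad
  \E_te^{-\delta R}=\exp\Bigl(-\int_{t-\delta}^tm\Bigr)\le e^{-\delta\alpha}.
\]
By Markov's inequality, the distance $Y$ from $R$ to $[\alpha,\beta]$ satisfies
$\PP_t(Y>y)\le2e^{-\delta y}$. Thus $\E_tY\le2/\delta$ and $\E_tY^2\le4/\delta^2$. Pointwise,
$(R-\alpha)(R-\beta)\le(\beta-\alpha)Y+Y^2$. Taking expectations gives
\[
  m'(t)\le(\beta-m(t))(m(t)-\alpha)+\frac{2(\beta-\alpha)}{\delta}+\frac4{\delta^2},
\]
and the right side is the stated product.
\end{proof}

\begin{proposition}[Bounded positive jumps]\label{prop:bounded}
If $z_+<\infty$, then $\Loss$ is bounded, and $y_*(x)=I^{-1}(x)$ for all large $x$.
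\end{proposition}

\begin{proof}
Here $\tau=\infty$ and $m(t)\to z_+\in(0,\infty)$. Lemma~\ref{lem:var} gives
$\limsup_{t\to\infty}m'(t)\le4/\delta^2$ for every $\delta>0$, so $\chi(t)\to0$. Choose
$s\in\Tan$ with $\chi<1$ on $(s,\infty)$. A window to the right of $s$ would be inner and would
contradict \eqref{eq:window}.
\end{proof}

The next lemma measures how much $m$ must grow across a group of windows.

\begin{lemma}[Cost of a group of windows]\label{lem:cost}
Let $\tau=\infty$, $\delta>0$ and $0<s<s'$, with $m(s)>2/\delta$. Let $U$ be a nonempty union of
windows contained in $[s+\delta,s'-\delta]$. Put $A=m(s)-2/\delta$ and $D=m(s')+2/\delta$. Then
$D>\rho A$ and
\begin{equation}\label{eq:cost}
  |U|^2\le3\Bigl(\frac1{A^2}-\frac{\rho^2}{D^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
On $[s,s']$ the function $w=1/m$ is strictly decreasing, with $w'=-\chi$. By \eqref{eq:window},
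$|w(U)|=\int_U\chi=|U|$. On $U$, Lemma~\ref{lem:var} gives $m'\le(D-m)(m-A)$. Equivalently
$\chi\le G(w)$, where
\[
  G(w)=(Dw-1)(1-Aw)=\frac{(D-A)^2}{4AD}-AD(w-w_0)^2,\qquad w_0=\frac{A+D}{2AD}.
\]
The integral of $(w-w_0)^2$ over a set of measure $|U|$ is at least $|U|^3/12$. Using the
Cauchy--Schwarz inequality and then changing variables, we get
\[
  |U|\le\int_U\chi^2\,dt\le\int_UG(w)\chi\,dt=\int_{w(U)}G(w)\,dw
  \le|U|\Bigl\{\frac{(D-A)^2}{4AD}-\frac{AD|U|^2}{12}\Bigr\}.
\]
Since $\rho+\rho^{-1}=6$, this rearranges to
\[
  |U|^2\le\frac{3(D^2-6AD+A^2)}{A^2D^2}
  =3\Bigl(\frac1A-\frac\rho D\Bigr)\Bigl(\frac1A-\frac1{\rho D}\Bigr).
\]
The last factor is positive and $|U|>0$, so $D>\rho A$. Bounding the last factor by
$1/A+\rho/D$ gives \eqref{eq:cost}.
\end{proof}

\begin{theorem}[Square summability]\label{thm:thin}
Let $X$ be admissible, and let $(t_n)_{n\ge0}$ be points of $\Loss$ with
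$\inf_n(t_{n+1}-t_n)>0$. Then
\[
  \sum_n\rho^{2n}\,|\Loss\cap(t_n,\infty)|^2<\infty .
\]
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $t_{n+1}-t_n\ge10\delta$ for all $n$. As $\Loss$ is unbounded, we have
$\tau=\infty$, and $m(t)\to\infty$ by Proposition~\ref{prop:bounded}. Deleting finitely many terms
and renumbering does not affect the conclusion. By Theorem~\ref{thm:sum} we may therefore assume
\[
  t_0>\delta,\qquad m(t_0)>3/\delta,\qquad |\Loss\cap(t_0-\delta,\infty)|<\delta .
\]
Every interval of length $\delta$ to the right of $t_0-\delta$ then meets $\Tan$. In particular,
a window containing a point $t\ge t_0$ lies in $[t-\delta,t+\delta]$.

\emph{Geometric growth.} Put $\mu=m-3/\delta$, which is positive and increasing on
$[t_0,\infty)$. Since $2(\rho+1)\le3(\rho-1)$, the inequality $D>\rho A$ of Lemma~\ref{lem:cost}
yields
\begin{equation}\label{eq:growth}
  \mu(s')\ge\rho\mu(s)\qquad\text{if $s\ge t_0$ and $[s+\delta,s'-\delta]$ contains a window.}
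\end{equation}
For $n\ge1$ set $s_n=t_n-5\delta$ and $u_n=\rho^n/\mu(s_n)$. Applying \eqref{eq:growth} on
$[t_n-2\delta,t_n+2\delta]\subset[s_n,s_{n+1}]$ shows that $u_n$ is nonincreasing.

Call an index $n\ge2$ \emph{crowded} if $\Loss$ meets $[s_n-\delta,s_n+\delta]$. In that case
\eqref{eq:growth} applies on each of
\[
  [t_{n-1}-2\delta,t_{n-1}+2\delta],\qquad[s_n-3\delta,s_n+3\delta],\qquad
  [t_n-2\delta,t_n+2\delta].
\]
These intervals have disjoint interiors and lie in $[s_{n-1},s_{n+1}]$. Hence
$\mu(s_{n+1})\ge\rho^3\mu(s_{n-1})$, that is, $u_{n+1}\le u_{n-1}/\rho$.

\emph{Telescoping.} For $n\ge2$ let $e_n=|\Loss\cap(s_n,s_{n+1})|$. Suppose first that $n$ or
$n+1$ is crowded, so that $u_{n+2}\le u_{n-1}/\rho$. Apply \eqref{eq:tail} at a point of $\Tan$ in
$[s_n-\delta,s_n]$. This gives $e_n\le1/\mu(s_{n-1})$, and so
\begin{equation}\label{eq:tel1}
  \rho^{2n}e_n^2\le\rho^2u_{n-1}^2\le2\rho^2\bigl(u_{n-1}^2-u_{n+2}^2\bigr).
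\end{equation}
If neither index is crowded, then $\Loss\cap(s_n,s_{n+1})$ is a nonempty union of windows
contained in $[s_n+\delta,s_{n+1}-\delta]$. In \eqref{eq:cost} we have $A\ge\mu(s_n)$ and
$D=\mu(s_{n+1})+5/\delta$. By convexity,
$D^{-2}\ge\mu(s_{n+1})^{-2}-10\delta^{-1}\mu(s_{n+1})^{-3}$. Therefore
\begin{equation}\label{eq:tel2}
  \rho^{2n}e_n^2\le3\bigl(u_n^2-u_{n+1}^2\bigr)+30\,\delta^{-1}u_1^3\rho^{-n-1}.
\end{equation}
The right sides of \eqref{eq:tel1} and \eqref{eq:tel2} are nonnegative and summable over all
$n\ge2$. Thus $(\rho^ne_n)\in\ell^2$. Finally,
\[
  \rho^n|\Loss\cap(t_n,\infty)|\le\sum_{j\ge0}\rho^{-j}\bigl(\rho^{n+j}e_{n+j}\bigr),
\]
and the triangle inequality in $\ell^2$ completes the proof.
\end{proof}

\section{Which sets occur}\label{sec:real}

\begin{theorem}[Characterisation]\label{thm:main}
Let $J_n=(a_n,b_n)$, $n\ge1$, with $0<a_n<b_n$ and $\inf_n(a_{n+1}-b_n)>0$. The following are
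equivalent.
\begin{enumerate}
\item[(a)] Some admissible law has $J_n\subset\Loss$ for all large $n$.
\item[(b)] $\sum_n\rho^{2n}|J_n|^2<\infty$.
\item[(c)] For every sufficiently large $N$ there is a centered compound Poisson law, with only
positive jumps and with $\tau=\infty$, whose loss set is exactly $\bigcup_{n\ge N}J_n$.
\end{enumerate}
\end{theorem}

Clearly (c) implies (a). Theorem~\ref{thm:thin}, applied to the midpoints of the $J_n$, shows that
(a) implies (b). The rest of this section proves that (b) implies (c). Near $J_n$ only two jump
sizes will matter. Their ratio sets the length of the window, and the ratio of their intensities
sets its position.

\subsection{The two-jump model}

For $\omega=(q,\xi)$ near $\omega_*=(\rho,0)$, define
\[
  S_\omega(u)=e^u+q^{-1}e^{\xi+qu},\qquad\Phi_\omega=1/S_\omega,\qquad
  \Gamma(\omega)=\bigl(\Phi_\omega''(0),\Phi_\omega'''(0)\bigr).
\]

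\begin{lemma}[Critical ratio]\label{lem:model}
There are constants $u_0\in(0,1]$, $\varepsilon_0\in(0,\frac12]$ and $\gamma,\eta_0,C_0>0$ with the
following properties.
\begin{enumerate}
\item[(i)] If $|\omega-\omega_*|\le\varepsilon_0$ and $|u|\le u_0$, then
$\Phi_\omega^{(4)}(u)\ge\gamma$.
\item[(ii)] If $|\omega-\omega_*|\le\varepsilon_0$ and $|u|\ge u_0$, then
$S_\omega(u)S_\omega''(u)\le(2-\gamma)S_\omega'(u)^2$.
\item[(iii)] On the disc $|y|\le\eta_0$, the map $\Gamma$ has a continuous right inverse
$\Gamma^{-1}$ with $|\Gamma^{-1}(y)-\omega_*|\le C_0|y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=\xi+(q-1)u$. Then $S_\omega^{(i)}=e^u(1+q^{i-1}e^\zeta)$, which gives
\begin{equation}\label{eq:model}
  \frac{S_\omega S_\omega''}{(S_\omega')^2}=1+\frac{q+q^{-1}-2}{2\cosh\zeta+2},\qquad
  \Phi_\omega''=W\Pi,
\end{equation}
where $W=e^{2u+\zeta}/S_\omega^3>0$ and $\Pi=2\cosh\zeta+4-q-q^{-1}$. At $\omega_*$ we have
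$\Pi=2\cosh\{(\rho-1)u\}-2$. Hence $\Gamma(\omega_*)=0$ and $\Phi_{\omega_*}^{(4)}(0)>0$, and (i)
follows by continuity.

Keep $u_0$ fixed and take $\varepsilon_0\le\min\{u_0,\frac12\}$. Then $q\ge5$, so
$|\zeta|\ge3u_0$ whenever $|u|\ge u_0$. The ratio in \eqref{eq:model} is then at most
$1+(4+\varepsilon_0)/\{2\cosh(3u_0)+2\}$. This proves (ii), after decreasing $\varepsilon_0$ and
$\gamma$.

For (iii), $\Gamma$ is the product of a smooth invertible triangular matrix with the vector
\[
  \bigl(\Pi(0),\Pi'(0)\bigr)=\bigl(2\cosh\xi+4-q-q^{-1},\ 2(q-1)\sinh\xi\bigr).
\]
This vector vanishes at $\omega_*$, where its Jacobian is
$\operatorname{diag}(\rho^{-2}-1,\,2\rho-2)$. The inverse function theorem therefore applies to
$\Gamma$.
\end{proof}

\subsection{A family of compound Poisson laws}

Let $t_n$ be the midpoint of $J_n$, and fix $\delta\in(0,1]$ with $t_{n+1}-t_n\ge2\delta$ for all
$n$. Let $N$ be large; in particular, let $t_N\ge2$. A sequence
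$\boldsymbol\omega=(\omega_n)_{n\ge N}$, with $\omega_n=(q_n,\xi_n)$, is \emph{allowed} if
$\sum_n|\omega_n-\omega_*|\le\varepsilon_0$. For such a sequence put
$\beta_n=e^{\xi_n}/q_n$ and define
\[
  z_N=\rho^N,\quad z_{n+1}=q_nz_n,\qquad
  \lambda_N=1,\quad\lambda_{n+1}=\beta_n\lambda_ne^{-t_n(z_{n+1}-z_n)} .
\]
Then
\begin{equation}\label{eq:apriori}
  5\le q_n\le7,\qquad\tfrac1{12}\le\beta_n\le1,\qquad\tfrac12\rho^n\le z_n\le2\rho^n,
  \qquad\lambda_j\le e^{-8z_j/5}\quad(j>N).
\end{equation}
The last bound holds because $\lambda_j\le e^{-2(z_j-z_N)}$. The terms
$T_j(t)=\lambda_je^{tz_j}$ satisfy
\begin{equation}\label{eq:ratio}
  T_{j+1}(t)/T_j(t)=\beta_je^{(z_{j+1}-z_j)(t-t_j)} .
\end{equation}
Since $t_j\to\infty$, every series $\sum_jz_j^iT_j(t)$ converges. For fixed $N$ the convergence is
uniform over allowed sequences and bounded $t$. Thus $\nu=\sum_{j\ge N}\lambda_j\delta_{z_j}$
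defines an admissible compound Poisson law with $\tau=\infty$ and
\[
  K(t)=\sum_{j\ge N}T_j(t)-\sum_{j\ge N}\lambda_j(1+tz_j).
\]

We work with $F(t)=t^2/K(t)$, a positive multiple of $f$, and with its rescalings
\[
  F_n(u)=\frac{T_n(t_n)}{t_n^2}\,F\Bigl(t_n+\frac u{z_n}\Bigr).
\]
In what follows, implied constants do not depend on $n$, $N$, $t$ or $\boldsymbol\omega$.

\begin{lemma}[Localisation]\label{lem:loc}
For all large $N$ and every allowed sequence:
\begin{enumerate}
\item[(i)] $\|F_n-\Phi_{\omega_n}\|_{C^4[-u_0,u_0]}=O(\rho^{-n})$ and $F_n^{(4)}>0$ on
$[-u_0,u_0]$, for every $n\ge N$;
\item[(ii)] $F''(t)>0$ at every $t>0$ that satisfies $|t-t_n|\ge u_0/z_n$ for all $n\ge N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover $[1,\infty)$ by the cells $\Lambda_N=[1,t_{N+1}-\delta]$ and
$\Lambda_n=[t_n-\delta,t_{n+1}-\delta]$, $n>N$. Each $\Lambda_n$ contains
$[t_n-\delta,t_n+\delta]$.

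\emph{Two terms dominate on each cell.} We claim that, for $0\le i\le4$ and
$t=t_n+u/z_n\in\Lambda_n$,
\begin{equation}\label{eq:two}
  K^{(i)}(t)=T_n(t_n)\,z_n^i\,S_{\omega_n}^{(i)}(u)\,\{1+O(\rho^{-n})\}.
\end{equation}
The main term equals $z_n^iT_n(t)+z_{n+1}^iT_{n+1}(t)$, and there are three errors to bound.

For $j\ge n+2$, \eqref{eq:ratio} gives
$T_j\le T_{n+1}e^{-\delta(z_j-z_{n+1})}\le T_{n+1}e^{-4\delta z_j/5}$. Hence
$\sum_{j\ge n+2}z_j^4T_j=O(\rho^{-n})T_{n+1}$.

For $N\le j<n$ we have $t-t_j\ge\delta$. So $T_j/T_{j+1}\le12e^{-4\delta z_{j+1}/5}$, which is at
most $\frac12$ for large $N$. Hence
$\sum_{j<n}T_j\le24e^{-4\delta z_n/5}T_n=O(\rho^{-n})T_n$.

By \eqref{eq:apriori} and $t\ge1$, the affine part of $K$ and its derivative are $O(tz_N)$, and
$tz_N=O(\rho^{-N})T_N(t)$. This suffices when $n=N$. When $n>N$, use the preceding bound on $T_N$.
This proves \eqref{eq:two}.

\emph{Proof of (i).} For large $N$ we have $u_0/z_n\le\delta$, so \eqref{eq:two} applies for
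$|u|\le u_0$. Write
\[
  F_n(u)=\frac{\{1+u/(t_nz_n)\}^2}{K(t_n+u/z_n)/T_n(t_n)} .
\]
In $C^4[-u_0,u_0]$ the numerator is $1+O(\rho^{-n})$ and the denominator is
$S_{\omega_n}+O(\rho^{-n})$. On this interval $S_{\omega_n}\ge e^{-1}$, and its first four
derivatives are uniformly bounded. This gives the estimate, and Lemma~\ref{lem:model}(i) gives the
sign.

\emph{Proof of (ii) for $t\ge1$.} Differentiation gives
\[
  F''=\frac{t^2(K')^2}{K^3}
  \Bigl\{2-\frac{KK''}{(K')^2}-\frac{4K}{tK'}+\frac{2K^2}{t^2(K')^2}\Bigr\}.
\]
Let $t\in\Lambda_n$ with $|u|\ge u_0$. From \eqref{eq:two} and $S_{\omega_n}\le S_{\omega_n}'$ we
get $K/(tK')=O(\rho^{-n})$. By \eqref{eq:two} and Lemma~\ref{lem:model}(ii), the expression in
braces is at least $\gamma-O(\rho^{-n})$. This is positive for large $N$.

\emph{Proof of (ii) for $0<t<1$.} By \eqref{eq:fact},
\[
  VM^{(i)}(t)=\sum_{j\ge N}\lambda_jz_j^{2+i}k^{(i)}(tz_j),\qquad i=0,1,2 .
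\]
For these $i$ and for $z\ge0$ we have $\frac16\le k^{(i)}(z)\le e^z$. So the term $j=N$ is at
least $\frac16$. By \eqref{eq:apriori} the others total at most $\sum_{j>N}z_j^4e^{-3z_j/5}$,
which tends to $0$ as $N\to\infty$. Therefore, uniformly,
\[
  \frac{M(t)M''(t)}{M'(t)^2}=\{1+o(1)\}\frac{k(tz_N)k''(tz_N)}{k'(tz_N)^2}.
\]
By \eqref{eq:poisson} this is below $2$ for large $N$, which means that $f''(t)>0$.
\end{proof}

\subsection{Placing the windows}

\begin{proof}[Proof that (b) implies (c)]
Put $\eta_n=\rho^{-n}+\rho^{2n}|J_n|^2$, which is summable by (b). In the variable $u$, the
interval $J_n$ becomes $(-h_n,h_n)$, where $h_n=z_n|J_n|/2\le\rho^n|J_n|$. For large $N$ we have
$h_n<u_0$ for all $n\ge N$.

\emph{The equations.} Define
\[
  P_n(\boldsymbol\omega)=\frac12\int_{-1}^1F_n''(h_ny)\,dy,\qquad
  Q_n(\boldsymbol\omega)=\frac34\int_{-1}^1(1-y^2)F_n'''(h_ny)\,dy .
\]
The equation $P_n=0$ says that $F_n'(h_n)=F_n'(-h_n)$. After two integrations by parts, $Q_n=0$
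says that
\[
  F_n(h_n)-F_n(-h_n)=h_n\{F_n'(h_n)+F_n'(-h_n)\}.
\]
Together they say that $F$ has a common tangent at the two ends of $J_n$.

Both integrals are averages against symmetric probability densities. By Lemma~\ref{lem:loc}(i),
replacing $F_n$ by $\Phi_{\omega_n}$ changes them by $O(\rho^{-n})$. Replacing $h_n$ by $0$ then
changes them by $O(h_n^2)$, since the linear Taylor term integrates to zero. Hence
\begin{equation}\label{eq:defect}
  \bigl|\Gamma(\omega_n)-(P_n,Q_n)(\boldsymbol\omega)\bigr|\le C_1\eta_n
\end{equation}
for all allowed sequences, with $C_1$ independent of $n$ and $N$.

\emph{The fixed point.} Take $N$ so large that $C_0C_1\sum_{n\ge N}\eta_n\le\varepsilon_0$ and
$C_1\eta_n\le\eta_0$ for $n\ge N$. The set
\[
  \Omega=\prod_{n\ge N}\{\omega_n:|\omega_n-\omega_*|\le C_0C_1\eta_n\}
\]
is convex, is compact in the product topology, and consists of allowed sequences. By
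\eqref{eq:defect} and Lemma~\ref{lem:model}(iii), the formula
\[
  \Theta(\boldsymbol\omega)_n=\Gamma^{-1}\bigl(\Gamma(\omega_n)-(P_n,Q_n)(\boldsymbol\omega)\bigr)
\]
defines a map of $\Omega$ into itself. Each $z_j$ and $\lambda_j$ depends continuously on finitely
many coordinates, and the series for $K$ and its derivatives converge uniformly. So $\Theta$ is
continuous, and the Schauder--Tychonoff theorem gives a fixed point. Applying $\Gamma$ to the
fixed point equation shows that $P_n=Q_n=0$ for every $n\ge N$.

\emph{The loss set.} Fix this sequence, and let $L_n$ be the common tangent of $F_n$ at $\pm h_n$.
For $|u|<h_n$, the remainder formula for Hermite interpolation gives a point $u'\in(-h_n,h_n)$
with
\[
  F_n(u)-L_n(u)=\tfrac1{24}(u^2-h_n^2)^2F_n^{(4)}(u')>0 .
\]
By Rolle's theorem $F_n''$ has two zeros in $(-h_n,h_n)$. It is strictly convex on $[-u_0,u_0]$,
so it is positive for $h_n\le|u|\le u_0$. Together with Lemma~\ref{lem:loc}(ii), this shows that
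$F''>0$ on $(0,\infty)\setminus\bigcup_{n\ge N}J_n$.

Define $\widetilde F$ by replacing $F$ on each $J_n$, $n\ge N$, with its common tangent. Then
$\widetilde F$ is continuous on $[0,\infty)$ and has a continuous nondecreasing derivative on
$(0,\infty)$. So it is convex, and $\widetilde F\le F$. Any affine minorant of $F$ lies below
$\widetilde F$ at the ends of each $J_n$, hence also inside. Thus $\widetilde F$ is the convex
minorant of $F$. It differs from $F$ exactly on $\bigcup_{n\ge N}J_n$, and
Lemma~\ref{lem:contact}(ii) identifies this set with $\Loss$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Jumps within a factor three]\label{ex:three}
Let $\sigma=0$ and let $\nu$ be carried by $[z,3z]$, $z>0$. Integrating $(y-z)(3z-y)\ge0$ against
$e^{ty}H(dy)$, as in the usual proof of Kantorovich's inequality, gives
\[
  4zK'''\ge K^{(4)}+3z^2K''\ge2z\sqrt{3K''K^{(4)}} .
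\]
So $\Delta\ge0$, and there is no loss at any level. For the Poisson law, this says that Bennett's
bound is the lower envelope of the valid Bernstein bounds.

For $q>3$ take $H=q\delta_1+\delta_q$. Then $\Delta(0)=-q(3q-1)(q-3)<0$, so $f''(0)<0$. By
Lemma~\ref{lem:contact}(ii), all small tilts lie in $\Loss$. The ratio $3$ is therefore optimal.
\end{example}

\begin{example}[Gamma jumps]
For compound Poisson laws with $\mathrm{Gamma}(\alpha,1)$ jumps, $K$ blows up at $\tau=1$ and
$\psi$ is a multiple of $(1-t)^{(\alpha+2)/3}$. This is convex for $\alpha\ge1$, so there is then
no loss at any level. For $\alpha=4$ this confirms the identity $\Tan=(0,\tau)$ suggested by the
computations in \cite[Sections~8 and~9]{CWfrontier}.
\end{example}

In the next two examples $\tau=\infty$ and there is no inner window, so $\Loss=(0,t_-)$ with
$t_-=\inf\Tan$. If $t_->0$, the line $1-\cstar(V)s$ touches $f$ at $t_-$. It touches at no other
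positive point. Indeed, a second contact would create an inner window, unless $f$ were affine on
an interval, and analyticity together with $f\to0$ rules that out. So $t_-$ is the \emph{unique}
maximiser in the formula $\cstar(V)=\sup_{t>0}\{1-f(t)\}/t$. Uniqueness was left unproved for
these laws in \cite{Chen2026,CWdirectional}.

\begin{example}[Two-point jumps]
Let $\sigma=0$ and $\nu=\frac{39}{40}\delta_1+\frac1{40}\delta_5$. With $y=\frac{25}{39}e^{4t}$,
the function $\Delta$ has the sign of $25y^2-38y+1$. This is negative at $t=0$ and has one zero
for $t>0$. By Proposition~\ref{prop:crit}(ii), $\Loss=(0,t_-)$ with $t_->0$. The numerical value
is $t_-\approx0.4737$ \cite{Chen2026}. Thus the agreement with the Chernoff bound, seen at the
levels tested in \cite[Section~8]{CWfrontier}, holds at every level $x\ge x(t_-)$.
\end{example}

\begin{example}[Skellam laws and sharpness of the length bound]\label{ex:skellam}
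Let $\sigma=0$ and $\nu=p\delta_1+(1-p)\delta_{-1}$, with $0<p<1$. Here $K^{(4)}=K''$, and
$K'''/K''$ increases strictly from $2p-1$ to $1$. The sign of $\Delta$ is that of
$4(K'''/K'')^2-3$. Put $p_+=(2+\sqrt3)/4$. For $p\ge p_+$, Proposition~\ref{prop:crit}(i) gives
$\Loss=\emptyset$. For $p<p_+$, part (ii) excludes inner windows, while $f''(0)<0$ or $m(0)<0$.
Hence $\Loss=(0,t_-)$ with $t_->0$. So the variance-exact transition point $p_+$ of
\cite{CWdirectional} is also the exact threshold for absence of loss at all levels.

By \cite[Theorem~7.1]{CWdirectional}, the variance-exact maximiser and $1/\cstar(V)$ are both
asymptotic to $\log(1/p)$ as $p\downarrow0$. Consequently $\cstar(V)|\Loss|\to1$. The bound
$|\Loss|\le1/\cstar(V)$ is therefore sharp among laws with bounded jumps. It is attained by the
centered exponential law, for which $\Loss=(0,1)$ and $\cstar(V)=1$
\cite[Example~8.4]{CWfrontier}.
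\end{example}

\begin{example}[Outside the admissible class]\label{ex:fail}
For any centered law with finite variance and $\tau>0$, a feasible pair has $v\ge V$, so
$y_*(x)\ge\sqrt{2Vx}$. We use this to show that neither structural assumption can be dropped.

First let $X$ be infinitely divisible, non-Gaussian and without positive jumps. Then
$K(t)<Vt^2/2$ for all $t>0$. Since $I^{-1}(x)\le\{x+K(t)\}/t$ for every $t>0$, the choice
$t=\sqrt{2x/V}$ gives $I^{-1}(x)<\sqrt{2Vx}$. Hence $\Loss=(0,\infty)$.

Next let $y_n=2^{4^n}$ for $n\ge1$. Let $X$ put mass $\exp(-y_n^{3/2})$ at each of $\pm y_n$, and
the rest at $0$. All exponential moments are finite. Since $K(2\sqrt{y_n})\ge y_n^{3/2}$, the
ratio $K(t)/t^2$ is unbounded, so the frontier is positive, as it is for admissible laws. For
$0<t\le y_n^2=\sqrt{y_{n+1}}$,
\[
  \E e^{tX}\le e^{ty_n}+\sum_{j>n}\exp\bigl(ty_j-y_j^{3/2}\bigr)\le e^{ty_n}+2 .
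\]
For large $n$ it follows that $K(t)<Vt^2/2$ on $[y_n^{3/2},y_n^2]$, so no feasible envelope
touches $K$ there.

Such tilts lie in $\Loss$. Indeed, suppose $y_*(x)=I^{-1}(x)$ at $x=x(t)$. The feasible set is
closed, so some pair $(v,c)$ attains $y_*(x)$. The functions
$\{x+K(s)\}/s\le\{x+g_{v,c}(s)\}/s$ then have the same minimum. The first has the unique minimiser
$s=t$, which forces $K(t)=g_{v,c}(t)$. Thus $\Loss$ has upper density one for this law, which is
not infinitely divisible.
\end{example}

\section{Discussion}

For an admissible law with $\tau=\infty$, the two-parameter Bernstein family reproduces the
Chernoff bound exactly outside a set of tilts of finite length. That length is bounded in terms
of the variance-exact pole alone. So the single number $\cstar(V)$ limits how often the whole
frontier can fail, even when $v=V$ is a poor choice for the tail bound itself. Infinite
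divisibility enters only through the fact that $2K(t)/(Vt^2)$ is again a moment generating
function.

Two critical ratios of jump sizes appear. At the origin the Beta multiplier contributes part of
the dispersion of $R$, and any ratio above $3$ can open a window. At large tilts the multiplier
concentrates near one, so the jumps must supply all the dispersion, and the critical ratio
becomes $3+2\sqrt2$. The exponent two in Theorem~\ref{thm:main} arises because the length of a
newly opened window is of the order of the square root of the excess over this ratio.

Some questions are left open. Theorem~\ref{thm:main} prescribes the windows only from some index
on, and we do not know whether the initial ones can always be prescribed as well. For windows
that are not uniformly separated, Theorem~\ref{thm:thin} remains a necessary condition, but we
have no converse. When $\tau<\infty$ the sum rule holds, but we have not determined the rate at
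which windows can accumulate at $\tau$. Finally, Proposition~\ref{prop:crit} gives only sufficient
conditions, so the general description of $\Tan$ in terms of the L\'evy triplet, asked for in
\cite{CWfrontier}, remains open.

\end{document}
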